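# A sign argument for the convergence of the dual affine scaling algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear program with a constraint matrix of full rank, a nonzero cost vector and an optimal solution. It is known that, from any strictly feasible point and for any step fraction in (0,1), the dual affine scaling iterates converge to a boundary point, with no assumption on degeneracy. We prove this by fixing one dual vector for each sign pattern. The key estimate then takes one line and needs no determinants, matrix factorizations, error bounds or compactness. The limit need not be optimal. We also give short proofs that it is optimal when the constraints binding at it are linearly independent, and when the program has two variables.

**Key words.** linear programming, affine scaling, sign patterns, degeneracy.

## 1. Introduction

This note concerns the dual affine scaling algorithm for the linear program

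$$\text{minimize } c^t x \quad \text{subject to } A^t x \ge b, \tag{1.1}$$

where $A$ is an $n\times m$ matrix with columns $a_1,\dots,a_m$. Let $\mathcal F$ be the feasible region and let $\mathcal F^+=\{x : A^tx>b\}$. Following Mascarenhas [M1], we call the program *acceptable* if $A$ has rank $n$, $c\neq0$, $\mathcal F^+\ne\emptyset$, and there is an optimal solution $x^*$. We write $[v]$ for the diagonal matrix with diagonal $v$, and $\|\cdot\|$ for the Euclidean norm.

Given $x^0\in\mathcal F^+$ and $\lambda\in(0,1)$, the algorithm computes

$$\xi^k=A^tx^k-b,\qquad d^k=(A[\xi^k]^{-2}A^t)^{-1}c,\qquad \chi^k=\max_i \frac{a_i^td^k}{\xi_i^k},\qquad x^{k+1}=x^k-\frac{\lambda}{\chi^k}\,d^k. \tag{1.2}$$

For an acceptable program these formulas make sense for all $k$. Indeed, if $\xi^k>0$, then the matrix being inverted is positive definite, so $c^td^k>0$. Also $\chi^k>0$, for otherwise the cost would be unbounded below on the feasible ray $\{x^k-sd^k : s\ge0\}$. Hence the cost decreases strictly, and

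$$\xi_i^{k+1}\ge(1-\lambda)\,\xi_i^k>0\ \text{ for all } i,\qquad \xi_i^{k+1}=(1-\lambda)\,\xi_i^k\ \text{ for some } i. \tag{1.3}$$

Convergence rests on the following known estimate, which bounds the length of a step by the decrease in cost.

**Lemma 1.** *Let $A$ have rank $n$ and let $c\ne0$. There is a constant $K$, depending only on $A$ and $c$, such that for every vector $\xi>0$ the direction $d=(A[\xi]^{-2}A^t)^{-1}c$ satisfies $\|d\|\le K\,c^td$.*

The earlier proofs we know take one of three routes.

- Tseng and Luo [TL] and Monteiro, Tsuchiya and Wang [MTW] use Hoffman's error bound for linear systems in an argument by contradiction.
- Mascarenhas [M1] sorts the slacks and takes a QR factorization. He then bounds a singular value by compactness and an induction on block triangular matrices.
- The vector $d/c^td$ minimizes $\|[\xi]^{-1}A^th\|$ subject to $c^th=1$. So the lemma follows from the theorem that weighted least squares solutions are bounded uniformly in the weights; see Saigal [Sa] for an analysis based on that theorem. Dikin (see [VL]) and Ben-Tal and Teboulle [BT] prove the theorem with Cramer's rule and the Cauchy–Binet formula. Stewart [St] proves it with signs and compactness, and Todd [To] with the bounded cells of a hyperplane arrangement.

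The arguments of Stewart and Todd are the closest to ours, and we owe to them the idea of remembering only that a positive diagonal matrix preserves signs. Our simplification is to choose in advance one solution of $Ay=c$ for each sign pattern, and to compute $c^td$ with the chosen solution. This gives the inequality directly, without passing through least squares or any other auxiliary theorem. Unlike the Cauchy–Binet route, it does not express $K$ in terms of minors.

The main theorem follows by summing over the steps.

**Theorem 1.** *If the program is acceptable, $x^0\in\mathcal F^+$ and $\lambda\in(0,1)$, then the iterates $x^k$ converge to a point $\bar x$ on the boundary of $\mathcal F$.*

The limit can fail to be optimal when $\lambda=0.999$ [M2]. In the next two cases it is optimal for every $\lambda\in(0,1)$.

**Theorem 2.** *Under the hypotheses of Theorem 1, if the columns $a_i$ of the constraints binding at $\bar x$ are linearly independent, then $\bar x$ is optimal.*

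**Theorem 3.** *Under the hypotheses of Theorem 1, if $n=2$, then $\bar x$ is optimal.*

These are the three theorems of [M1]; we claim no novelty for the statements. Section 2 proves Lemma 1 and Theorem 1. Section 3 proves Theorem 2 by the classical argument with dual estimates (compare [B], [VL]). Section 4 proves Theorem 3, again by looking at signs, in place of the asymptotic computation in [M1]. No proof below relies on a cited result.

## 2. Convergence

The *sign pattern* of $y\in\mathbb R^m$ is the vector $(\operatorname{sign}y_1,\dots,\operatorname{sign}y_m)\in\{-1,0,1\}^m$.

**Proof of Lemma 1.** For each sign pattern that occurs among the solutions of $Ay=c$, choose one solution with that pattern. Only finitely many vectors are chosen. Let $\varepsilon>0$ be the smallest absolute value of their nonzero entries.

Given $\xi>0$, the vector $y=[\xi]^{-2}A^td$ solves $Ay=c$ and has the sign pattern of $A^td$. Thus one of the chosen solutions, say $u$, has the sign pattern of $A^td$, and

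$$c^td\;=\;u^tA^td\;=\;\sum_{i=1}^m|u_i|\,|a_i^td|\;\ge\;\varepsilon\sum_{i=1}^m|a_i^td|\;\ge\;\varepsilon\,\|A^td\|. \tag{2.1}$$

The first inequality holds term by term, because $u_i=0$ only when $a_i^td=0$. Since $d=(AA^t)^{-1}A\,(A^td)$, we can take $K=\|(AA^t)^{-1}A\|/\varepsilon$. •

**Proof of Theorem 1.** The step $x^k-x^{k+1}$ is a positive multiple of $d^k$. By Lemma 1,

$$\sum_{k\ge0}\|x^k-x^{k+1}\|\;\le\;K\sum_{k\ge0}(c^tx^k-c^tx^{k+1})\;\le\;K\,(c^tx^0-c^tx^*)<\infty .$$

Therefore $x^k$ converges to some $\bar x\in\mathcal F$. Put $\bar\xi=A^t\bar x-b$. By (1.3), some index $i$ satisfies $\xi_i^{k+1}=(1-\lambda)\xi_i^k$ for infinitely many $k$. In the limit $\bar\xi_i=(1-\lambda)\bar\xi_i$, so $\bar\xi_i=0$. As $\xi_i^0>0$, the column $a_i$ is nonzero, and $\bar x$ lies on the boundary of $\mathcal F$. •

This completes the proof of the main theorem. A small example shows why $y$ is exchanged for $u$ in (2.1). For

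$$A=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},\qquad c=\begin{pmatrix}1\\1\end{pmatrix},\qquad \xi=(1,1,s)^t,$$

we get $y=(s^2,s^2,2)^t/(s^2+2)$. Two entries of $y$ tend to zero with $s$, so using $y$ in (2.1) would give no uniform $\varepsilon$. The single vector $u=(\tfrac12,\tfrac12,\tfrac12)^t$ has the same signs, solves the same equations, and serves for all $s>0$.

## 3. Convergence to the optimum

Let $B=\{i:\bar\xi_i=0\}$, which is nonempty by the preceding proof, and let $y^k=[\xi^k]^{-2}A^td^k$. A subscript $B$ selects the columns or entries indexed by $B$. Every $x\in\mathcal F$ satisfies

$$A_B^t(x-\bar x)\ge0. \tag{3.1}$$

The two remaining proofs use the following standard facts.

**Lemma 2.** *Under the hypotheses of Theorem 1:*

*(a) for each $i\in B$, we have $y_i^k>0$ for infinitely many $k$;*

*(b) $A_By_B^k\to c$.*

**Proof of Lemma 2.** (a) The positive sequence $\xi_i^k$ tends to zero, so it decreases strictly at infinitely many steps. By (1.2), it does so exactly when $a_i^td^k>0$, that is, when $y_i^k>0$.

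(b) Put $v^k=[\xi^k]y^k=[\xi^k]^{-1}A^td^k$. Then $\chi^k=\max_i v_i^k\le\|v^k\|$ and $c^td^k=(y^k)^tA^td^k=\|v^k\|^2$. Hence

$$c^tx^k-c^tx^{k+1}=\lambda\,\|v^k\|^2/\chi^k\ge\lambda\,\|v^k\|.$$

The left side tends to zero, so $v^k\to0$. For $i\notin B$ we have $\bar\xi_i>0$, and thus $y_i^k=v_i^k/\xi_i^k\to0$. Now (b) follows from $Ay^k=c$. •

**Proof of Theorem 2.** Since $A_B$ has a left inverse, Lemma 2(b) shows that $y_B^k$ converges to a vector $w$ with $A_Bw=c$. Lemma 2(a) gives $w\ge0$. By (3.1), every $x\in\mathcal F$ satisfies $c^t(x-\bar x)=w^tA_B^t(x-\bar x)\ge0$, so $\bar x$ is optimal. •

## 4. Convergence for two variables

**Proof of Theorem 3.** Suppose that $\bar x$ is not optimal. We will find one binding constraint whose slack can decrease only when all the binding slacks decrease.

Since $c^tx^*<c^t\bar x<c^tx^0$, the open segment from $x^*$ to $x^0$ contains a point $x'$ with $c^tx'=c^t\bar x$. This point is strictly feasible, so $p=x'-\bar x$ satisfies

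$$c^tp=0,\qquad a_i^tp>0\quad\text{for all } i\in B.$$

In particular $p\neq0$, and $c,p$ form an orthogonal basis of $\mathbb R^2$. As $c^td^k>0$, the direction $d^k$ is a positive multiple of $c+\tau_kp$ for some real number $\tau_k$. Therefore, for $i\in B$,

$$y_i^k>0\iff a_i^td^k>0\iff \tau_k>\theta_i,\qquad\text{where }\ \theta_i=-\frac{a_i^tc}{a_i^tp}. \tag{4.1}$$

Choose $\nu\in B$ with the largest $\theta_\nu$. By Lemma 2(a), $y_\nu^k>0$ for infinitely many $k$. For these $k$, (4.1) gives $y_B^k>0$, and then (3.1) gives

$$(A_By_B^k)^t(x^*-\bar x)\ge0 .$$

Taking the limit along these $k$ with Lemma 2(b), we obtain $c^t(x^*-\bar x)\ge0$. This contradicts $c^tx^*<c^t\bar x$. •
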